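\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nor}{\mathcal N}
\newcommand{\AUC}{\mathrm{AUROC}}

\title{Self-Poisoning without Outliers:\\
A Sharp Threshold for Phantom Classes in Adaptive OOD Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does a self-updating out-of-distribution (OOD) dictionary do when its stream contains
no outliers? We solve this problem for the cosine $k$-nearest-neighbour contrast on
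whitened Gaussian features in high dimension $d$, with banks of $N$ points,
$d\ll N\le d^{1+o(1)}$, and first-in-first-out eviction. The answer depends on
$R=\iota\sqrt{k\log(N/k)/d}$, where $\iota$ is an explicit constant of the admission rule.
For $R\le1$ the score prefers no direction. For $R>1$ the detector invents an outlier class.
One direction accounts for a share $1-R^{-2}$ of the limiting score variance, and it points
opposite to the sampling error of the frozen in-distribution bank. The same mechanism
amplifies weak structure in the stream. With a vanishing fraction of outliers, the closed
loop attains an AUROC bounded above chance while its open-loop counterpart stays at chance.
A vanishing drift can reverse the ranking. When both are present we find two exact
contamination rates between which the correct and the reversed ranking are both stable, so
one outlier-free spell can invert a working detector for a stretched-exponential time.
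Dictionary impurity tends to one in all of these cases.
\end{abstract}

\section{Introduction}\label{sec:intro}

An adaptive OOD detector keeps two banks of feature vectors. One is a frozen sample of
in-distribution (ID) data. The other is a dictionary of stream points that looked
suspicious. A new point scores highly when it is closer to the dictionary than to the ID
bank. If this score also decides what enters the dictionary, the detector learns from its own
output. \citet{bala} studies that loop through its impurity, the fraction of dictionary
points that are ID, and reports ranking that falls below chance on bursty streams with few
outliers.

We ask what happens when there are no outliers at all. Impurity then equals one at every
step and carries no information. Yet an all-ID dictionary can be a fair sample of the ID
law, or it can come to represent one part of that law and accuse it. We determine which,
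for isotropic Gaussian features. These have no clusters and no preferred axis, so any class
the detector finds is of its own making.

\paragraph{Past a threshold, the dictionary invents a class.}
We prove that the nearest-neighbour contrast behaves like $\ip{w_t}{x}+\xi$, where $w_t$ is
a multiple of the difference between the two bank centroids and $\xi$ is independent
standard normal noise. Admission moves the dictionary centroid along $w_t$, with gain $R$
near $w_t=0$. For $R\le1$, $w_t$ stays small. For $R>1$ its length settles at
$\sqrt{R^2-1}$. We call this state a \emph{phantom class}. Raising $k$ makes the score less
noisy, and this is what carries the loop over the threshold.

\paragraph{The phantom is reproducible.}
One might expect its direction to be chosen by the stream and to wander afterwards. It does
neither. The ID bank has a small nonzero sample mean $b$, which enters every score, and the
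phantom locks onto $-b/|b|$. Two deployments that share an ID bank and see independent clean
streams discover the same nonexistent class.

\paragraph{The loop amplifies outliers and drift alike.}
A shift of the stream mean that is much larger than $|b|$ takes over from $-b$, even if the
shift tends to zero. Rare outliers can therefore steer the detector towards themselves, and
a slight drift can steer it away. A detector that points away from the outliers admits fewer
of them, which weakens their pull. The result is hysteresis in the contamination rate.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item \textbf{Admission dynamics derived from the features} (Section~\ref{sec:law}): a
signal-plus-noise law for the contrast, valid however the dictionary was selected
(Theorem~\ref{thm:score}), and the resulting recursion (Proposition~\ref{prop:rec}).
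\item \textbf{A sharp threshold} (Section~\ref{sec:threshold}): the critical point, size and
direction of the phantom (Theorem~\ref{thm:main}, Corollary~\ref{cor:phantom}), and its
$(d/N)^{1/6}$ scale at criticality (Proposition~\ref{prop:critical}).
\item \textbf{Exact AUROC under weak contamination and drift} (Section~\ref{sec:auc}): a
gain that requires the feedback (Theorem~\ref{thm:gain}), and a hysteresis loop between
correct and inverted ranking with both endpoints explicit (Theorem~\ref{thm:hyst}).
\end{enumerate}

\paragraph{What is not claimed.}
These are limit theorems for a model, and we report no experiments. They show that the loop
can produce below-chance ranking. They do not show that this mechanism caused the failures
measured by \citet{bala}.

\section{Related work}\label{sec:related}

\paragraph{Adaptive dictionaries.}
Nearest-neighbour OOD scores \citep{sun} were made adaptive by AdaODD \citep{adaodd} and
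OODD \citep{oodd}. We use OODD's cosine contrast. OODD itself admits points by a frozen
score, whereas we study the closed loop with fixed-fraction admission considered by
\citet{bala}, the closest earlier work. That paper assumes that the expected fraction of
wrong admissions is a function of impurity, fits the function to data, and analyses the
resulting urn. It obtains hysteresis conditionally on that function being sigmoidal, and it
proposes cutting the loop. We assume no such function. Our transition and our hysteresis
both occur at impurity one, where a scalar impurity model cannot separate the states.
\citet{kloft} bound the adversarial displacement of an online centroid detector. There is no
adversary here.

\paragraph{Structure from noise.}
Selecting pure-noise observations by their correlation with a given template yields averages
that resemble the template \citep{picking}; see \citet{einstein} for the related effect of
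alignment. One step of our recursion is a selection effect of this kind, familiar in
quantitative genetics as the breeder's equation \citep{falconer}. Our detector is given no
template, and the question is whether one forms. \citet{reid} prove that an iterated
winners-take-all process on a geometric random graph of fixed dimension concentrates in a
small ball. In our high-dimensional problem localization has a threshold, and a frozen
sample fixes its direction. \citet{wu} analyse iterated self-training as a balance between
denoising and forgetting a signal that is already present.

\paragraph{Gaussian equivalence.}
Replacing the nonlinear part of a sum of ridge functions by independent Gaussian noise is
an established idea for kernel matrices and random features \citep{cheng,hulu}. We need it
for an order statistic, with polynomial error, simultaneously over all subsets of the recent
stream. Our proof uses a quantile linearization in the manner of \citet{bahadur} and the
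second-order Poincar\'e inequality of \citet{chatterjee}.

\section{Setting and the closed loop}\label{sec:setting}

\paragraph{Protocol.}
Fix integers $1\le a<K$, and put $q=a/K$ and $N=aL$. The ID bank $B$ and the initial
dictionary $D_0$ are independent samples of $N$ points from $\Nor(0,I_d)$. Split $D_0$ into
$L$ blocks of size $a$, numbered $1-L,\dots,0$. Let $\cos_k(x,D)$ be the $k$-th largest
cosine between $x$ and the points of $D$. The score after batch $t$ is
\[
S_t(x)=\theta d\,\bigl[\cos_k(x,D_t)-\cos_k(x,B)\bigr].
\]
The constant $\theta>0$ is defined below and affects no ranking. Batch $t\ge1$ contains $K$
points. The $a$ points with the largest $S_{t-1}$ enter the dictionary as block $t$, and
block $t-L$ leaves. We call $L$ consecutive batches a \emph{turnover}.

\begin{assumption}[Scaling]\label{ass:scale}
As $d\to\infty$, we have $N/d\to\infty$, $N=d^{1+o(1)}$ and $k/N\to0$, and $k\log(N/k)/d$
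has a limit in $(0,\infty)$.
\end{assumption}

\begin{assumption}[Weak stream]\label{ass:stream}
Stream points are independent of one another and of $B,D_0$. A point of batch $t$ is
$\mu+G$, with $G\sim\Nor(0,I_d)$ and $\mu\sim\lambda_t$ independent. The laws $\lambda_t$
are deterministic and supported in a ball of fixed radius about the origin of a subspace $V$
of fixed dimension. Moreover $\sup_t\E_{\lambda_t}|\mu|\to0$.
\end{assumption}

Both assumptions are in force throughout. The stream is \emph{clean} if $\mu=0$ always.
Assumption~\ref{ass:stream} also allows a small mean drift and rare outliers with a shift of
fixed size, at rates that vary in time.

\paragraph{Parameters.}
Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and
$\bar\Phi=1-\Phi$. Set
\[
p=\frac kN,\quad z=\bar\Phi^{-1}(p),\quad \varsigma^2=p(1-p)-\phi(z)^2,\quad
\theta=\frac{\phi(z)}{\varsigma}\sqrt{\frac N{2d}},\quad \delta=\sqrt{\frac dN}.
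\]
Let $\iota>0$ be the expected average of the $a$ largest of $K$ independent standard
normals. Since $\phi(z)\sim pz$, $z^2\sim2\log(1/p)$ and $\varsigma^2\sim p$,
\begin{equation}\label{eq:R}
R_d:=\iota\theta\ \longrightarrow\ R:=\iota\lim\sqrt{\frac{k\log(N/k)}{d}}.
\end{equation}
Put $w_*=\sqrt{(R^2-1)_+}$ and $r=w_*/R$. Let $m_t$ and $b$ be the means of $D_t$ and $B$,
and define
\[
w_t=\theta(m_t-b),\qquad \sigma_t=\sqrt{1+|w_t|^2}.
\]
For a nonzero vector $v$ write $\hat v=v/|v|$. Our settling time and horizon are
\[
T=L\lceil N/d\rceil,\qquad H=\exp(d^{1/20}).
\]

\paragraph{Conventions.}
Unless stated otherwise, results hold on an event of probability tending to one,
simultaneously for all $t\le H$, with deterministic $o(1)$ bounds that are uniform in $t$.
Positive constants $c,C$ do not depend on $d$ or $t$. A quantity is \emph{negligible} if it
is $O(d^{-c})$ for some $c>0$. Because $\delta=d^{-o(1)}$, a negligible quantity is
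$o(\delta^2)$.

\section{A sharp threshold for phantom classes}\label{sec:theory}

\subsection{The score and the admission recursion}\label{sec:law}

Dictionary points are dependent, since each was chosen for its closeness to earlier ones.
The first theorem says that, as far as scores are concerned, this history survives only in
the centroid.

\begin{theorem}[Score law]\label{thm:score}
Whatever rule selects the $a$ admitted points of each batch, $|w_t|\le C$, and the following
holds conditionally on the history up to batch $t$. Let $U$ be any subspace of bounded
dimension, with orthogonal projection $P_U$. Let $x=\mu+G$ be a fresh point, where $\mu$ is
a bounded random element of $U$ independent of $G\sim\Nor(0,I_d)$. On an enlarged
probability space there is $\xi\sim\Nor(0,1)$, independent of $P_Ux$, such that
\[
\E\min\bigl\{1,\,|S_t(x)-\ip{w_t}{x}-\xi|\bigr\}\le Cd^{-c}.
\]
The constants depend on $U$ and $\mu$ only through the bounds on $\dim U$ and $|\mu|$.
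\end{theorem}

To describe admission, take independent $\mu_1,\dots,\mu_K\sim\lambda_{t+1}$ and
$Z_1,\dots,Z_K\sim\Nor(0,1)$. With $w_t$ held fixed, let $\mathcal A$ index the $a$ largest
values of $Z_i+\ip{w_t}{\mu_i}/\sigma_t$. Define
\begin{equation}\label{eq:gf}
g_t=\frac{\theta}{a\sigma_t}\,\E\sum_{i\in\mathcal A}Z_i,\qquad
f_{t+1}=\frac\theta q\,\E\bigl[\mu_1\ind{1\in\mathcal A}\bigr],\qquad
h_t=f_t-\theta b,
\end{equation}
with $f_t=0$ for $t\le0$. We call $g_t$ the \emph{gain} and $h_t$ the \emph{field}. By
Assumption~\ref{ass:stream}, $\mathcal A$ indexes the $a$ largest $Z_i$ with probability
$1-o(1)$. Hence
\begin{equation}\label{eq:weak}
g_t=\frac{R+o(1)}{\sigma_t},\qquad f_t\in V,\qquad |f_t|=o(1).
\end{equation}
On a clean stream $g_t=R_d/\sigma_t$ and $h_t=-\theta b$ exactly.

\begin{proposition}[Recursion]\label{prop:rec}
We have $|b|=(1+o(1))\delta$, and $|P_V\hat b|$ is negligible. For $t\ge0$,
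\begin{equation}\label{eq:rec}
w_t=\frac1L\sum_{s=(t-L)_+}^{t-1}g_sw_s+I_t,\qquad
I_t=\frac1L\sum_{s=t-L+1}^{t}h_s+\theta\nu_t+\mathrm{err}_t,
\end{equation}
where $|\nu_t|\le C\delta$. The quantities $|\mathrm{err}_t|$ and $\ip{\nu_t}{\hat b}$ are
negligible, as is $\ip{\nu_t}{\nu_{t'}}$ whenever $|t-t'|\ge L$.
\end{proposition}

The sampling noise $\nu_t$ can be as large as $b$. But it is renewed every turnover, while
$b$ never changes. Over many turnovers the noise averages out and $b$ remains.

\subsection{Threshold, direction, and critical scale}\label{sec:threshold}

\begin{theorem}[Threshold and alignment]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $|w_t|\le w_*+o(1)$ for all $t$. In particular, $w_t=o(1)$ if $R\le1$.
\item Let $R>1$, and fix $c_0>0$ and a sequence $\kappa_d\to0$. Suppose that $t\ge T$ and
that some unit vector $e$, possibly random, satisfies
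\[
|h_s|\ge c_0\delta\quad\text{and}\quad|\hat h_s-e|\le\kappa_d
\qquad\text{for all }s\in(t-T,t].
\]
Then $w_t=w_*e+o(1)$, uniformly over such $t$ and $e$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The phantom class]\label{cor:phantom}
On a clean stream with $R>1$,
\[
w_t=-\sqrt{R^2-1}\;\hat b+o(1)\qquad(T\le t\le H).
\]
Flag a fresh ID point $x$ when $S_t(x)$ exceeds its exact $(1-\alpha)$-quantile, and put
$Y=-\ip{x}{\hat b}$. For every fixed interval $J$ of positive length,
\[
\Pr(\text{$x$ is flagged}\mid Y\in J)
=\E\bigl[\bar\Phi\bigl(R\,\bar\Phi^{-1}(\alpha)-w_*Y\bigr)\bigm|Y\in J\bigr]+o(1).
\]
For $R\le1$ this conditional probability is $\alpha+o(1)$.
\end{corollary}

So perfect calibration of the overall false-positive rate does not remove the phantom. At
$R=\sqrt2$ and $\alpha=0.1$, ID points near $Y=2$ are flagged about $57\%$ of the time, and
those near $Y=-2$ less than once in $10^4$. Note also that $g_t\to1$ in the phantom state
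for every $R>1$. A settled loop has gain near one however far it is past the threshold.

\begin{proposition}[Critical scale]\label{prop:critical}
On a clean stream with $R\ge1$, let $x_d$ be the unique positive solution of
\[
x=\frac{R_d\,x}{\sqrt{1+x^2}}+\theta\delta .
\]
Then $|w_t+x_d\hat b|=o(x_d)$ for $T\le t\le H$. In particular, if
$R_d=1+o(\delta^{2/3})$, then $|w_t|\sim(2/\iota)^{1/3}(d/N)^{1/6}$.
\end{proposition}

For orientation, $K=64$ and $a=7$ give $\iota\approx1.68$. With $d=512$ and $N\approx2048$,
the formula gives $R_d\approx0.65$ at $k=20$ and $R_d\approx1.26$ at $k=100$. These are
evaluations of \eqref{eq:R}, not finite-sample guarantees.

\section{Amplification, inversion, and hysteresis}\label{sec:auc}

Let outliers follow $\Nor(u,I_d)$ with $|u|>0$ fixed. Let the ID law be
$\Nor(-\eta u,I_d)$, so that $\eta\ge0$ measures a drift away from the outliers. Each point
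of batch $t$ is an outlier with probability $\pi_t$. We assume $\eta\to0$ and
$\sup_t\pi_t\to0$. The last $L$ batches then contain $o(N)$ outliers, so the impurity of
every dictionary in this section tends to one.

Write $\AUC_t$ for the probability, given the banks, that a fresh outlier has a larger $S_t$
than a fresh ID point. Theorem~\ref{thm:score} with $U=\operatorname{span}(w_t,u)$ gives
\begin{equation}\label{eq:auc}
\AUC_t=\Phi\Bigl(\frac{\ip{w_t}{u}}{\sqrt2\,\sigma_t}\Bigr)+o(1).
\end{equation}
For $R\le1$ this is $1/2+o(1)$. For $R>1$, Theorem~\ref{thm:main}(a) confines it
asymptotically between the two values
\[
A_\pm=\Phi\bigl(\pm r|u|/\sqrt2\bigr),\qquad r=\sqrt{1-R^{-2}}.
\]
The likelihood-ratio score has limiting AUROC $\Phi(|u|/\sqrt2)$, which $A_+$ approaches as
$R$ grows.

\begin{theorem}[A gain that requires feedback]\label{thm:gain}
Let $R>1$, $\eta=0$ and $\pi_t\equiv\pi\to0$.
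\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item If $\pi/\delta\to\infty$, then $\AUC_t=A_++o(1)$ for $T\le t\le H$.
\item If $\pi/\delta\to0$, then $w_t=-w_*\hat b+o(1)$ and $\AUC_t=1/2+o(1)$ for
$T\le t\le H$.
\item Open the loop by admitting the $a$ points with the smallest $\cos_k(x,B)$, and keep
$S_t$ as the ranking score. Then $\AUC_t\to1/2$ in probability along every deterministic
sequence of times $t\le H$, for every $\pi\to0$.
\end{enumerate}
\end{theorem}

With drift present, outliers and drift pull in opposite directions. The pull of the outliers
depends on how often they are admitted. Define
\[
\beta(y)=\Pr\bigl(Z_1+y\text{ is among the $a$ largest of }Z_1+y,Z_2,\dots,Z_K\bigr).
\]
This function is positive, continuous and strictly increasing, with $\beta(0)=q$. Put
\[
\pi_-=\frac{\eta q}{\beta(r|u|)},\qquad \pi_+=\frac{\eta q}{\beta(-r|u|)},
\]
so that $\pi_-<\eta<\pi_+$ when $R>1$ and $\eta>0$.

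\begin{theorem}[Hysteresis between correct and inverted ranking]\label{thm:hyst}
Let $R>1$ and $\eta/\delta\to\infty$. Fix $\gamma\in(0,1)$, and let $T\le t_0\le t\le H$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item If $\pi_s\ge(1+\gamma)\pi_+$ on $(t_0-T,t_0]$ and $\pi_s\ge(1+\gamma)\pi_-$ on
$(t_0,t]$, then $\AUC_t=A_++o(1)$.
\item If $\pi_s\le(1-\gamma)\pi_-$ on $(t_0-T,t_0]$ and $\pi_s\le(1-\gamma)\pi_+$ on
$(t_0,t]$, then $\AUC_t=A_-+o(1)$.
\end{enumerate}
Both statements hold whatever the rates were up to batch $t_0-T$.
\end{theorem}

Together the two parts show that both endpoints are sharp. A correct detector stays correct
down to $\pi_-$ and inverts below it. An inverted detector stays inverted up to $\pi_+$ and
recovers above it. In particular, suppose a correct detector runs at a rate strictly inside
this interval. An outlier-free spell of $\lceil N/d\rceil$ turnovers takes its AUROC from
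$A_+$ to $1-A_+$, and restoring the old rate does not bring it back before time $H$.

When the detector keeps one point out of each pair, $\beta(y)=\Phi(y/\sqrt2)$ and
$\pi_+/\pi_-=A_+/(1-A_+)$. At AUROC $0.95$, recovery then takes nineteen times the
contamination that would have kept the detector correct.

\section{Limitations and scope}\label{sec:limits}

(i) The features are isotropic Gaussians up to weak shifts. By rotation invariance the
frozen cosine detector has expected AUROC $1/2$ here, so the model isolates the effect of
adaptation. It does not cover an informative frozen score or clustered ID data.
(ii) The two banks share $N$ and $k$. The lock onto $-\hat b$ uses the fact that the ID
bank's sampling error is at least of the order of the dictionary's.
(iii) We assume $N=d^{1+o(1)}$ and make no claim for polynomially larger banks. The error
exponents, $T$ and $H$ are not optimized.
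(iv) Theorem~\ref{thm:gain}(c) compares two admission rules under the same ranking score.
It is not a lower bound for all open-loop methods, some of which estimate a mean shift
directly.
(v) Theorem~\ref{thm:hyst} takes the drift opposite to the outlier shift.

\appendix

\section{Proof of Theorem~\ref{thm:score}}\label{app:score}

In this appendix $\lesssim$ and $\tilde O$ hide factors $d^{o(1)}$. By
Assumption~\ref{ass:scale}, $k=d^{1+o(1)}$, and each of $p$, $\phi(z)$, $\varsigma$ is
$d^{-o(1)}$. Write $X\approx X'$ if $\E\min\{1,|X-X'|\}$ is negligible. The standard
concentration bounds we use can be found in \citet{vershynin}.

\subsection{Properties shared by all possible dictionaries}

The \emph{pool} at time $t$ consists of $B$, $D_0$ and all points, admitted or not, of the
last $L$ batches. It has $n\le CN$ independent points $x_i$ and contains $D_t$. Let $X$ be
the matrix with these columns, and put $y_i=x_i/|x_i|$ and $\Gamma_{ij}=\ip{y_i}{y_j}$.

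\begin{lemma}\label{lem:pool}
With probability at least $1-\exp(-cd^{1/10})$ the pool satisfies:
\begin{enumerate}[label=(P\arabic*),leftmargin=3em,itemsep=1pt,topsep=2pt]
\item $\bigl||x_i|/\sqrt d-1\bigr|\le d^{-0.45}$ for all $i$, and
$|\Gamma_{ij}|\le d^{-0.45}$ for $i\ne j$;
\item $\|X\|\le C\sqrt N$, and hence $\|\Gamma\|\le CN/d$;
\item $\bigl|\sum_{i\ne j}\eps_i\eps_j(\Gamma_{ij}^2-1/d)\bigr|\le4d^{2/3}$ for every
$\eps\in\{-1,0,1\}^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the shifts $\mu_i$. The norm $|x_i|$ has Gaussian tails about $\sqrt d+O(1)$.
Given $x_j$, the variable $\ip{x_i}{y_j}$ is normal with bounded mean and variance one. A
union bound gives (P1). The Gaussian part of $X$ has norm at most
$\sqrt n+\sqrt d+\sqrt N$ except with probability $e^{-N/2}$, and the shifts have Frobenius
norm at most $C\sqrt n$. This gives (P2).

For (P3), fix disjoint index sets $I,J$ and signs on their union. There are at most $5^n$
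choices. Put $A=\sum_{j\in J}\eps_jy_jy_j^\top$ and
\[
Y_{I,J}=\sum_{i\in I}\eps_i\bigl(y_i^\top Ay_i-\operatorname{tr}A/d\bigr)
=\sum_{i\in I,\,j\in J}\eps_i\eps_j(\Gamma_{ij}^2-1/d).
\]
Suppose first that all shifts vanish. Given $A$, the terms of the first sum are independent
and centred. Each is a $2\|A\|$-Lipschitz function of a uniform point on the sphere, so it
is subgaussian with variance proxy $C\|A\|^2/d$. Therefore
\[
\Pr\bigl(\|A\|\le CN/d,\ |Y_{I,J}|>d^{2/3}\bigr)\le\exp(-d^{4/3-o(1)}).
\]
The likelihood ratio of the shifted pool has second moment
$\exp(\sum_i|\mu_i|^2)\le e^{CN}$. By Cauchy--Schwarz, a bound of the same form holds with
shifts. It also survives the union over $5^n$ choices. On (P2) we always have
$\|A\|\le\|\Gamma\|\le CN/d$. Finally, the sum in (P3) is four times the average of
$Y_{I,J}$ over all splits of the support of $\eps$ into $I$ and $J$.
\end{proof}

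By a union bound, (P1)--(P3) hold for all $t\le H$ with probability tending to one. Fix such
a pool. Property (P2) gives $|m_t|,|b|\le C$, so $|w_t|\le C$. Keep only the $2N$ points of
$D_t\cup B$, and set $\eps_j=1$ on $D_t$ and $\eps_j=-1$ on $B$. Until the last step of the
proof, let $x\sim\Nor(0,I_d)$.

Let $\psi$ have coefficients $\psi_\ell$ in the orthonormal Hermite basis, and let $Z$ be
standard normal. For any $v\in\mathbb R^{2N}$,
\begin{equation}\label{eq:var}
\Var\sum_jv_j\psi(\ip{x}{y_j})
=\sum_{\ell\ge1}\psi_\ell^2\sum_{i,j}v_iv_j\Gamma_{ij}^\ell
\le\|\Gamma\|\,|v|^2\Var\psi(Z).
\end{equation}
The inequality holds because entrywise multiplication by a correlation matrix does not
increase the operator norm.

\subsection{From order statistics to counts}

Consider either bank. Let $\mathsf N(z')$ count its points with $\ip{x}{y_j}>z'$, and let
$\Delta(z')=\mathsf N(z')-N\bar\Phi(z')$. By \eqref{eq:var},
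\[
\Var\Delta(z)\lesssim d,\qquad \Var\bigl(\Delta(z')-\Delta(z)\bigr)\lesssim d\,|z'-z|.
\]
Cover the window $|z'-z|\le d^{-5/12}$ by a grid of $O(d^{1/6})$ points with spacing at most
$d^{-7/12}$. By Chebyshev's inequality, outside an event of probability
$\tilde O(d^{-1/12})$, we have $|\Delta(z)|\le d^{13/24}$ and
$|\Delta(z')-\Delta(z)|\le d^{5/12}$ at every grid point. Monotonicity of $\mathsf N$ and
Taylor's formula then give
\[
\mathsf N(z')=k+\Delta(z)-N\phi(z)(z'-z)+\tilde O(d^{5/12})
\]
throughout the window. At its ends the linear term has size $d^{7/12+o(1)}$, which dominates
$\Delta(z)$ and the error. So the $k$-th largest inner product $Q$ lies in the window.
Almost surely $\mathsf N(Q)=k-1$, whence $N\phi(z)(Q-z)=\Delta(z)+\tilde O(d^{5/12})$.

Apply this to both banks. Since $\cos_k=Q/|x|$ and
$\theta\sqrt d=N\phi(z)/(\varsigma\sqrt{2N})$, outside the exceptional events
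\[
S_t(x)=\frac{\sqrt d}{|x|}\bigl(W+\tilde O(d^{-1/12})\bigr),\qquad
W=\frac1{\varsigma\sqrt{2N}}\sum_j\eps_j\ind{\ip{x}{y_j}>z}.
\]
Here $\E W=0$ and $\E W^2\lesssim1$ by \eqref{eq:var}. Concentration of $|x|$ now gives
$S_t(x)\approx W$.

Let $\psi(y)=\ind{y>z}-p-\phi(z)y$. Then $\psi_0=\psi_1=0$ and $\E\psi(Z)^2=\varsigma^2$.
Because $\sum_j\eps_j=0$,
\[
W=\ip{\tilde w}{x}+\Xi(x),\qquad
\tilde w=\frac{\theta\sqrt d}{N}\sum_j\eps_jy_j,\qquad
\Xi(x)=\frac1{\varsigma\sqrt{2N}}\sum_j\eps_j\psi(\ip{x}{y_j}).
\]
Since $w_t=(\theta/N)\sum_j\eps_jx_j$, properties (P1) and (P2) give
$|\tilde w-w_t|\le Cd^{-0.45}$. Thus $S_t(x)\approx\ip{w_t}{x}+\Xi(x)$.

\subsection{The remainder is independent Gaussian noise}

\emph{Variance.} By (P3) and $\sum_{i\ne j}\eps_i\eps_j=-2N$, we have
$\sum_{i,j}\eps_i\eps_j\Gamma_{ij}^2=2N+O(d^{2/3})$. For $\ell\ge3$, (P1) gives
$\sum_{i,j}\eps_i\eps_j\Gamma_{ij}^\ell=2N+O(N^2d^{-1.35})$, uniformly in $\ell$. The
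identity in \eqref{eq:var} yields $\Var\Xi=1+\tilde O(d^{-1/3})$.

\emph{Smoothing.} Put $\omega=d^{-1/7}$. Take a $[0,1]$-valued $C^2$ function that agrees
with $\ind{y>z}$ outside $[z,z+\omega]$ and has first and second derivatives bounded by
$C/\omega$ and $C/\omega^2$. Subtract its Hermite terms of degrees zero and one, and use the
result in place of $\psi$ to define $\Xi_\omega$. By \eqref{eq:var} and (P2),
\[
\E(\Xi-\Xi_\omega)^2\lesssim\omega,\qquad
\sup|\nabla\Xi_\omega|\lesssim\omega^{-1},\qquad
\sup\|\nabla^2\Xi_\omega\|\lesssim d^{-1/2}\omega^{-2}.
\]
Moreover $\E\,\Xi_\omega=0$ and $\E\nabla\Xi_\omega=0$.

\emph{Normality.} We use the Gaussian case of \citet[Theorem~2.2]{chatterjee}. If $F$ is
$C^2$ and $F(x)$ has a finite fourth moment, then the total variation distance from $F(x)$
to the normal law with the same mean and variance is at most
\[
2\sqrt5\,\bigl(\E|\nabla F|^4\bigr)^{1/4}\bigl(\E\|\nabla^2F\|^4\bigr)^{1/4}\big/\Var F.
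\]
For $\Xi_\omega$ this is $\tilde O(d^{-1/2}\omega^{-3})=\tilde O(d^{-1/14})$. The variance
of $\Xi_\omega$ differs negligibly from one, so its distance to $\Nor(0,1)$ is negligible.

\emph{Independence.} Obtain $x'$ from $x$ by resampling $P_Ux$. Apply the Gaussian
Poincar\'e inequality first in the coordinates of $U$, and then to each centred partial
derivative of $\Xi_\omega$. This gives
\[
\E\bigl(\Xi_\omega(x)-\Xi_\omega(x')\bigr)^2\le2\,\E|P_U\nabla\Xi_\omega|^2
\le2\dim(U)\sup\|\nabla^2\Xi_\omega\|^2\lesssim d^{-3/7}.
\]
The variable $\Xi_\omega(x')$ is independent of $P_Ux$. Couple it maximally with a standard
normal $\xi$, using only its value and fresh randomness. Then $\xi$ is independent of
$P_Ux$, and $\Xi(x)\approx\xi$. This proves the theorem for $\mu=0$.

\emph{Shifts.} The density of $\mu+G$ relative to $\Nor(0,I_d)$ is a function of $P_Ux$ with
bounded second moment. Tilt the joint law just constructed by this density. Then $\xi$
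remains standard normal and independent of $P_Ux$, and the error remains negligible by
Cauchy--Schwarz. \qed

\section{Remaining proofs for Section~\ref{sec:theory}}\label{app:dyn}

\subsection{Proof of Proposition~\ref{prop:rec}}

The claims on $b$ follow from $b\sim\Nor(0,I_d/N)$. Let $\mathcal F_s$ be the filtration
that starts from $B$ at $s=-L$, reveals the initial blocks one at a time, and then reveals
the batches. Let $\bar x_s$ be the mean of block $s$, and put
$\zeta_s=\bar x_s-\E[\bar x_s\mid\mathcal F_{s-1}]$. For $s\le0$ the conditional mean is
zero.

\emph{Conditional mean.} Let $s\ge0$ and suppose the pool at time $s$ satisfies
(P1)--(P3). Fix a unit vector $e$. Apply Theorem~\ref{thm:score} independently to the $K$
points of batch $s+1$, with $U=V+\operatorname{span}(w_s,e)$. The ideal scores
$\ip{w_s}{x_i}+\xi_i$ are independent and have densities bounded by one. So they induce the
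same ranking as the true scores except with negligible probability. By Cauchy--Schwarz,
using them for admission changes $\E[\ip{\bar x_{s+1}}{e}\mid\mathcal F_s]$ negligibly,
uniformly in $e$.

The pairs $(P_Ux_i,\xi_i)$ have the same law as if $x_i=\mu_i+G_i$ with $\mu_i,G_i,\xi_i$
independent. In that representation put $Z_i=(\ip{w_s}{G_i}+\xi_i)/\sigma_s$. The ideal
admitted set is $\mathcal A$ from \eqref{eq:gf}, and $\E[G_i\mid Z_i]=w_sZ_i/\sigma_s$.
Taking the supremum over $e$ shows that
\[
\bigl|\theta\,\E[\bar x_{s+1}\mid\mathcal F_s]-g_sw_s-f_{s+1}\bigr|
\]
is negligible. Since $w_t=(\theta/L)\sum_{s=t-L+1}^t(\bar x_s-b)$, we obtain \eqref{eq:rec}
with $\nu_t=L^{-1}\sum_{s=t-L+1}^t\zeta_s$.

\emph{Noise.} Whatever is admitted, $|\ip{\bar x_s}{e}|$ is at most the sum of
$|\ip{x_i}{e}|$ over the batch (over the block if $s\le0$). Thus $\ip{\zeta_s}{e}$ is a
martingale difference that is conditionally subgaussian with a fixed constant. For every
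$\mathcal F_{t-L}$-measurable unit vector $e$ it follows that
\[
\Pr\bigl(|\ip{\nu_t}{e}|>y\bigr)\le2\exp(-cNy^2).
\]
A $1/2$-net of the sphere with at most $5^d$ points gives $|\nu_t|\le C\delta$ except with
probability $e^{-d}$. For the inner products take $y=d^{-1/4}$, with $e=\hat b$ or
$e=\hat\nu_{t'}$ for $t'\le t-L$. These bounds survive a union over all $t,t'\le H$. \qed

\subsection{A backward walk}

Fix a realization on which $|w_t|\le C$ and the conclusions of
Proposition~\ref{prop:rec} hold. The rest of this appendix is deterministic, apart from an
auxiliary walk. By \eqref{eq:weak}, $c\le g_t\le C$. Define
\[
\chi_t=1+\frac1L\sum_{s=(t-L)_+}^{t-1}g_s\chi_s\qquad(t\ge0).
\]
A walk at site $t$ stops with probability $1/\chi_t$. Otherwise it moves to a site
$s\in[(t-L)_+,t-1]$, choosing $s$ with overall probability $g_s\chi_s/(L\chi_t)$. Let $\tau$
be its stopping site, and write $\mathsf P_t,\mathsf E_t$ for the walk started at $t$.
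Dividing \eqref{eq:rec} by $\chi_t$ and using induction gives
\begin{equation}\label{eq:walk}
w_t=\chi_t\,\mathsf E_t[I_\tau].
\end{equation}

\begin{lemma}\label{lem:walk}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $\chi_t\le C/\delta$ and $\mathsf P_t(\tau<t-T/8)=o(\delta)$.
\item If $R\ge1$, then $\min_{T/8\le t\le H}\chi_t\to\infty$.
\item If $R\ge1$ and $t\ge T/4$, then $|\mathsf E_t\nu_\tau|=o(\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The components of $f_s$, $\nu_s$ and $\mathrm{err}_s$ along $\hat b$ are negligible.
Hence $\ip{I_s}{-\hat b}=(1+o(1))\theta\delta$ for every $s$. By \eqref{eq:walk},
$\ip{w_t}{-\hat b}=(1+o(1))\theta\delta\chi_t$. The left side is bounded, so
$\chi_t\le C/\delta$. The walk therefore stops with probability at least $c\delta$ at each
site it visits. To travel further than $T/8$ it needs at least $\delta^{-2}/8$ moves, which
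has probability at most $\exp(-c/\delta)=o(\delta)$.

(ii) Since $|I_s|=o(1)$ uniformly, \eqref{eq:walk} gives $|w_s|\le o(1)\chi_s$. Fix $M\ge1$,
and let $c$ be the lower bound on the gains. If $\chi_s\le M/c$, then $w_s=o(1)$, so
$g_s\ge1-o(1)$ and $g_s\chi_s\ge\chi_s-1/2$ for large $d$. Otherwise $g_s\chi_s\ge M$. For
$t\ge L$ we conclude that
\[
\chi_t\ge\min\Bigl\{M,\ \tfrac12+\min_{t-L\le s<t}\chi_s\Bigr\}.
\]
Thus $\chi_t\ge M$ for $t\ge2ML$. As $T/L\to\infty$, this proves (ii).

(iii) We first show that $\chi_s\le C\chi_t$ whenever $s\le t\le s+L$. The definition gives
$\chi_{s+1}\le(1+C/L)\chi_s$. Hence $\chi_s\le C$ for $s\le L$, which settles that case. For
$s\ge L$ it gives $\chi_{s'}\ge c\chi_s$ for all $s'\in[s-L,s]$. If $s<t\le s+L/2$, at least
$L/2$ of these sites occur in the sum defining $\chi_t$, so $\chi_t\ge c\chi_s$. Three
applications of this bound prove the claim.

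It follows that each individual move has probability at most $C/L$. Consider an interval of
at most $2L+1$ sites. Summing over decreasing paths from the point of entry, the expected
number of visits to it is at most $\sum_j\binom{2L}{j}(C/L)^j\le e^{2C}$. So for $t\ge T/4$
the probability of stopping in the interval is at most
\[
\frac{e^{2C}}{\min_{T/8\le s\le H}\chi_s}+\mathsf P_t(\tau<T/8)=o(1).
\]
Let $\tau'$ be an independent copy of $\tau$. By Proposition~\ref{prop:rec},
\[
|\mathsf E_t\nu_\tau|^2=\mathsf E_t\ip{\nu_\tau}{\nu_{\tau'}}
\le C\delta^2\,\mathsf P_t(|\tau-\tau'|<L)+O(d^{-c})=o(\delta^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:phantom}}

Let $F(x)=Rx/\sqrt{1+x^2}$ for $x\ge0$. The function $F$ is increasing and $F(x)/x$ is
decreasing. We have $F(x)>x$ for $0<x<w_*$ and $F(x)<x$ for $x>w_*$.

\emph{Part (a).} Fix $x>w_*$. If $|w_s|\le x$ for all $s<t$, then \eqref{eq:weak} and
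\eqref{eq:rec} give $|w_t|\le F(x)+o(1)\le x$ for large $d$. Induction on $t$ proves (a).

\emph{Part (b), direction.} Let $t'\in[t-T/2,t]$. By Lemma~\ref{lem:walk}(i), the walk from
$t'$ stops in $[t-5T/8,t]$ except with probability $o(\delta)$. For a site in that range,
every field averaged in \eqref{eq:rec} satisfies the hypothesis of (b). Their average is
therefore a scalar of size at least $c_0\delta$ times a vector $e+o(1)$. All other fields
are bounded. Combining \eqref{eq:walk} with Lemma~\ref{lem:walk}(iii) gives
\[
w_{t'}=\chi_{t'}\,\ell_{t'}\,(e+o(1))\qquad\text{for a scalar }\ell_{t'}\ge c_0\delta/2.
\]
Put $x_s=\ip{w_s}{e}$. By Lemma~\ref{lem:walk}(ii), uniformly for $s\in[t-T/2,t]$,
\begin{equation}\label{eq:aligned}
x_s=(1-o(1))|w_s|\qquad\text{and}\qquad x_s/\delta\to\infty.
\end{equation}

\emph{Part (b), length.} Take the inner product of \eqref{eq:rec} with $e$ at a time
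$t'\in[t-T/2+L,t]$. The field contributes a nonnegative amount. Noise and error contribute
$O(\delta)$, which \eqref{eq:aligned} absorbs. Thus
\[
x_{t'}\ge(1-o(1))\min_{t'-L\le s<t'}F(x_s).
\]
Fix $x^\circ\in(0,w_*)$ and $\Lambda\in(1,F(x^\circ)/x^\circ)$. For large $d$ we have
$(1-o(1))F(x)\ge\min\{\Lambda x,x^\circ\}$ for all $x\ge0$. So the minimum of $x_s$ over a
turnover, which starts above $\delta$, grows by a factor $\Lambda$ per turnover until it
reaches $x^\circ$. After that it stays at least $x^\circ$. This takes $O(\log(1/\delta))$
turnovers, and about $\delta^{-2}/2$ are available. Hence $x_t\ge x^\circ$. Since $x^\circ$
is arbitrary, (a) and \eqref{eq:aligned} give $w_t=w_*e+o(1)$.

\emph{The corollary.} On a clean stream $h_s=-\theta b$, so (b) applies with $e=-\hat b$. By
Theorem~\ref{thm:score} with $U=\operatorname{span}(w_t,b)$, the pair $(Y,S_t(x))$ converges
in law to $(Y,w_*Y+\xi)$. The limiting score has variance $R^2$, so its quantile is
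$R\,\bar\Phi^{-1}(\alpha)$, and the formula follows. For $R\le1$, part (a) gives the limit
$(Y,\xi)$. \qed

\subsection{Proof of Proposition~\ref{prop:critical}}

Let $F_d(x)=R_dx/\sqrt{1+x^2}+\theta\delta$. This function is increasing, concave and
bounded, with $F_d(0)>0$. It therefore has a unique positive fixed point, and
$\theta\delta\le x_d\le C$. By concavity, for $x\ge0$ with $x\ne x_d$,
\begin{equation}\label{eq:chord}
0\le\frac{F_d(x)-x_d}{x-x_d}\le1-\frac{\theta\delta}{x_d}\le1-c\delta.
\end{equation}

For $t\ge T/4$, Lemma~\ref{lem:walk}(iii) and \eqref{eq:walk} give
$w_t=\chi_t(-\theta b+o(\delta))$. So $v_t:=\ip{w_t}{-\hat b}$ equals $(1-o(1))|w_t|$. Take
the inner product of \eqref{eq:rec} with $-\hat b$ and use $g_s=R_d/\sigma_s$. There is a
sequence $\Lambda\ge1$ tending to one such that, for $t\ge T/4+L$,
\[
\frac1L\sum_{s=t-L}^{t-1}\Lambda^{-1}F_d(\Lambda v_s)\ \le\ v_t\ \le\
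\frac1L\sum_{s=t-L}^{t-1}\Lambda F_d(v_s/\Lambda).
\]
By \eqref{eq:chord}, the distance from $v_t$ to $[x_d/\Lambda,\Lambda x_d]$ is at most
$1-c\delta$ times the largest such distance over the preceding turnover. For $t\ge T$ it is
therefore at most $C\exp(-c/\delta)=o(x_d)$. This proves the first claim.

If $R_d=1+o(\delta^{2/3})$, then $x_d\to0$, and the fixed-point equation reads
\[
(1+o(1))\,x_d^3/2+o(\delta^{2/3})\,x_d=\theta\delta.
\]
Hence $x_d\sim(2\theta\delta)^{1/3}$, and $\theta\to1/\iota$. \qed

\section{Proofs for Section~\ref{sec:auc}}\label{app:auc}

In \eqref{eq:gf}, condition on whether the first point is an outlier. The other $K-1$ shifts
tend to zero in probability, uniformly in time. Thus
\begin{equation}\label{eq:field}
h_s=\theta(j_su-b),\qquad
j_s=(1+o(1))\,\frac{\pi_s\,\beta(y_{s-1})}{q}-(1+o(1))\,\eta,\qquad
y_s:=\frac{\ip{w_s}{u}}{\sigma_s}.
\end{equation}
Theorem~\ref{thm:main}(a) gives $|y_s|\le r|u|+o(1)$. In particular $\beta(y_s)$ is bounded
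away from zero.

\subsection{Proof of Theorem~\ref{thm:gain}}

With $\eta=0$ we have $c\pi\le j_s\le C\pi$. If $\pi/\delta\to\infty$, then
Theorem~\ref{thm:main}(b) applies with $e=\hat u$. If $\pi/\delta\to0$, it applies with
$e=-\hat b$, and $\ip{\hat b}{u}$ is negligible. Equation \eqref{eq:auc} gives (a) and (b).

For (c), Theorem~\ref{thm:score} and \eqref{eq:auc} still hold, because they do not depend
on the admission rule. On a clean stream the law of $(B,D_t)$ is rotation invariant. So
$w_t$ has a uniformly distributed direction and, with probability tending to one, bounded
length. Hence $\ip{w_t}{u}\to0$ in probability.

Couple the contaminated stream to a clean one so that each point differs with probability at
most $\pi$, using the same $B$ and $D_0$. Open-loop admission depends only on $B$ and the
current batch. The two dictionaries at time $t$ therefore differ in $o(N)$ points with
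probability tending to one. By (P2), any $n'$ points of either pool have a sum of norm at
most $C\sqrt{n'N}$. The two centroids thus differ by $o(1)$, which proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:hyst}}

For (a) we show that $j_s\ge\gamma\eta/2$ for all $s\in(t_0-T,t]$, once $d$ is large.
Whenever this inequality holds, \eqref{eq:field} gives $|h_s|\ge\delta$ and
$|\hat h_s-\hat u|\le C\delta/\eta$. So Theorem~\ref{thm:main}(b) can be used with one fixed
choice of $c_0$ and $\kappa_d$, and its error bound is the same at every step below.

For $s\in(t_0-T,t_0]$ we have $\beta(y_{s-1})\ge\beta(-r|u|)-o(1)$ and
$\pi_s\ge(1+\gamma)\pi_+$. Hence $j_s\ge(\gamma-o(1))\eta\ge\gamma\eta/2$. Now let
$s\in(t_0,t]$, and suppose the inequality holds for the preceding $T$ batches.
Theorem~\ref{thm:main}(b) gives $w_{s-1}=w_*\hat u+o(1)$, so
$\beta(y_{s-1})=\beta(r|u|)+o(1)$. Since $\pi_s\ge(1+\gamma)\pi_-$, we again get
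$j_s\ge(\gamma-o(1))\eta\ge\gamma\eta/2$. This completes the induction. One more application
of Theorem~\ref{thm:main}(b) gives $w_t=w_*\hat u+o(1)$, and \eqref{eq:auc} gives $A_+$.

For (b) the inequality to propagate is $j_s\le-\gamma\eta/2$, with $e=-\hat u$. On
$(t_0-T,t_0]$ it follows from $\beta(y_{s-1})\le\beta(r|u|)+o(1)$ and
$\pi_s\le(1-\gamma)\pi_-$. Afterwards the induction hypothesis gives
$w_{s-1}=-w_*\hat u+o(1)$, so $\beta(y_{s-1})=\beta(-r|u|)+o(1)$. Together with
$\pi_s\le(1-\gamma)\pi_+$ this yields $j_s\le-(\gamma-o(1))\eta$. Therefore
$w_t=-w_*\hat u+o(1)$, and \eqref{eq:auc} gives $A_-$. \qed

\end{document}
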